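\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Sharp rates for discrete time optimal stopping under Gaussian density bounds via an adaptive stochastic mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal stopping of an $L$-step Markov chain in $\R^d$ whose transition densities can be evaluated and obey Gaussian upper bounds. For fixed $d$ and $L$, Belomestny, Kaledin and Schoenmakers computed the value to accuracy $\eps$ at cost $O(\eps^{-4}\log^{d+2}(1/\eps))$. Under their assumptions we obtain expected cost $O(\eps^{-2}\log(1/\eps))$. If the densities have modulus of continuity $\omega$ in the starting point, relative to the Gaussian bound, the cost is
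\[
O\Bigl(\eps^{-2}\Bigl(1+\int_\eps^1\omega(r)^2\,\frac{dr}{r}\Bigr)\Bigr).
\]
For $L\ge2$ and a sufficiently large constant in the density bounds, we prove that this order is optimal for every modulus, among all randomized algorithms that evaluate rewards and one-step densities or simulate the chain. In this setting the Monte Carlo rate $\eps^{-2}$ is therefore attainable exactly when $\omega$ satisfies the square Dini condition. Our upper bound is polynomial in $L$, of degree $d/2+O(1)$. For time-inhomogeneous chains with no continuity assumption, a degree proportional to $d$ is necessary at this rate.
\end{abstract}

\section{Introduction}

The value of a discrete time optimal stopping problem, such as the price of a Bermudan option, comes from a backward recursion that alternates conditional expectations with maxima. A single expectation can be computed to accuracy $\eps$ from $O(\eps^{-2})$ samples in any dimension. We ask how much more the whole recursion costs when the transition densities are available.

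The standard method in this situation is the stochastic mesh of Broadie and Glasserman \cite{BG}; see also Rust \cite{Rust}. Belomestny, Kaledin and Schoenmakers \cite{BKS} analysed a weighted version (WSM) for a chain in $\R^d$ with $L$ steps, rewards of linear growth and Gaussian upper bounds on the densities. Their Proposition~5 bounds the cost by
\begin{equation}\label{old}
c^d\,L^{d+7}\,\eps^{-4}\log^{d+2}(L/\eps),
\end{equation}
up to the constants of the model and the cost of one density evaluation. The power of $\eps$ does not depend on $d$, so the problem is semi-tractable in their terminology. The exponent $4$ also appears in the extension to Markov decision processes on compact spaces \cite{BSZ}.

Smaller exponents are known in other settings. The multilevel mesh of Belomestny, Dickmann and Nagapetyan \cite{BDN} needs a margin condition at the exercise boundary, and costs $\eps^{-5/2}$ in the usual case. Recursive multilevel estimators \cite{MUSE,SW,SWB} need only a simulator. For fixed $L$ they cost $O(\eps^{-2-\delta})$ for every $\delta>0$ \cite{SW,SWB}. The bound $O(\eps^{-2})$ in \cite{SW} requires smooth nonlinearities, which excludes the maximum. The bound of Goldberg and Chen \cite{GC} is polynomial in $L$ for fixed $\eps$, but is not polynomial in $1/\eps$.

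In this paper we find the exact order in $\eps$. Under the assumptions of \cite{BKS}, our adaptive stochastic mesh (ASM) algorithm replaces \eqref{old} by the expected cost
\begin{equation}\label{new}
c^d\,L^{d/2+4}\,\eps^{-2}\log(L/\eps).
\end{equation}
The remaining logarithm is due to roughness of the density. If the density has modulus of continuity $\omega$ in its starting point, in the sense of (AC) below, then for fixed $d$ and $L$ the cost is $O(\eps^{-2}\Psi(\eps))$, where
\begin{equation}\label{Psi}
\Psi(\eps)=1+\int_\eps^1\omega(r)^2\,\frac{dr}{r}.
\end{equation}
In particular, H\"older continuous densities give $O(\eps^{-2})$. We need neither a margin condition nor continuity of the rewards.

We prove a matching lower bound for every modulus, when $L\ge2$ and the constant in the density bounds is large enough. It applies to all randomized algorithms that access the problem by evaluating rewards and one-step densities or by simulation. For time-inhomogeneous chains with no continuity assumption, we also show that the exponent of $L$ in \eqref{new} cannot be $o(d)$.

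Several tools are borrowed. Multilevel telescoping goes back to Heinrich \cite{H} and Giles \cite{G}, and we randomize the level as in Rhee and Glynn \cite{RG}. Our spatial control variates follow Heinrich's approach to parametric integration. Adaptive inner sampling for a single nested expectation is studied in \cite{GH,Curv}, and we claim no priority for that one-step problem. Lee and Valiant \cite{LV} abandon unpromising coins early and reduce adaptive lower bounds to a single coin. Priors with matching moments are a standard device for nonsmooth functionals \cite{LNS}. We add two constructions: a mesh in which the overhead of a maximum is not multiplied from date to date, and a hierarchical prior that forces the costs of different spatial scales to add up.

Section~\ref{sec:disc} describes the algorithm and states the upper and lower bounds. Section~\ref{sec:cont} applies the upper bound to diffusions. The proofs are in Section~\ref{sec:proofs}.

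\section{Discrete time optimal stopping problems}\label{sec:disc}

Let $(Z_l)_{0\le l\le L}$ be a Markov chain in $\R^d$, not necessarily homogeneous, with $Z_0=x_0$. Let $p_l(y|x)$ be the density of $Z_{l+1}$ given $Z_l=x$, and put $P_lf(x)=\int f(y)p_l(y|x)\,dy$. For measurable rewards $g_l\ge0$, the value $U_0(x_0)=\sup_\tau\E g_\tau(Z_\tau)$ is determined by
\[
U_L=g_L,\qquad C_l=P_lU_{l+1},\qquad U_l=\max\{g_l,C_l\}.
\]
Write $\phi_t$ for the density of $N(0,tI)$. A \emph{modulus} is a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(1)=1$ and $\omega(r)/r$ is nonincreasing. We make three assumptions, with known $\alpha,G>0$, $\varkappa\ge1$ and modulus $\omega$.

\begin{description}
\item[(AP)] For $k<l$, the density of $Z_l$ given $Z_k=x$ is at most $\varkappa\phi_{\alpha(l-k)}(\cdot-x)$.
\item[(AU)] $U_l(x)\le G\exp\bigl(|x-x_0|_1/\sqrt{\alpha L}\bigr)$ for all $l$ and $x$.
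\item[(AC)] If $r=|x-x'|_\infty/\sqrt\alpha\in(0,1]$, then
\[
|p_l(y|x)-p_l(y|x')|\le\varkappa\,\omega(r)\bigl(\phi_\alpha(y-x)+\phi_\alpha(y-x')\bigr).
\]
\end{description}

For $\omega\equiv1$, (AC) follows from (AP). The hypotheses of \cite{BKS} are homogeneity, (AP), $g_l(x)\le c_g(1+|x|)$ and $\E[\max_{l'\ge l}|Z_{l'}|\mid Z_l=x]\le c_Z(1+|x|)$. They give $U_l(x)\le c_g(1+c_Z)(1+|x|)$, and hence (AU) with
\begin{equation}\label{G}
G=c_g(1+c_Z)\max\{1+|x_0|,\sqrt{\alpha L}\}.
\end{equation}

After rescaling the state and the rewards, we may describe the algorithm for $x_0=0$, $\alpha=1$ and $G=e^{-d}$.

\paragraph{The positive part of a mean.}
Fix an integer $K\ge1$. For $1\le k\le K$ put
\[
r_k=1+\min\{k,K+1-k\},\qquad J_k=1+\lceil\log_2r_k\rceil .
\]
The inputs are independent random variables $\mu_0$, $\mu_{k,j}$ ($1\le k\le K$, $1\le j\le J_k$) and $\bar\mu_k$ ($0\le k\le K$). They have a common unknown mean $m$, and
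\begin{equation}\label{inputs}
\Var\mu_0\le1,\qquad \Var\mu_{k,j}\le4^{-k}2^{-j-3},\qquad \Var\bar\mu_k\le4^{-k}.
\end{equation}
Start with $s_0=\sgn\mu_0$, where $\sgn0=-1$. In round $k$, check the inequalities
\[
-s_{k-1}\mu_{k,j}>2^{-k},\qquad j=1,\dots,J_k,
\]
in order, and stop at the first failure. If none fails, put $s_k=-s_{k-1}$. Otherwise put $s_k=s_{k-1}$. Let $D_k=(1+s_k)/2$. Draw an independent level $\nu$ with $\PP(\nu=k)=3\cdot4^{-k}$, $k\ge1$, and return
\begin{equation}\label{Pi}
\Pi=D_0\bar\mu_0+1_{\{\nu\le K\}}\frac{4^\nu}{3}(D_\nu-D_{\nu-1})\bar\mu_\nu .
\end{equation}
Inputs are generated only when needed. Thus round $k$ is played only if $k\le\nu$, and $\bar\mu_\nu$ is generated only if $s_\nu\ne s_{\nu-1}$.

\paragraph{The mesh.}
Fix an integer $N\ge1$. For $z\in\mathbb Z^d$ put
\[
Q_z=z+[0,1)^d,\quad w_z=e^{|z|_1/\sqrt L},\quad n_z=\lfloor N/w_z\rfloor,\quad \pi_z=3^{-d}2^{-|z|_1}.
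\]
Let $w=w_z$ on $Q_z$. Then $U_l\le w$ and $\sum_z\pi_z=1$. With $A=(3e^4)^d\varkappa$ we have
\begin{equation}\label{key}
\max\{1,w_{z'}/w_z\}\,\varkappa\phi_1(y-x)\le A\pi_{z'-z},\qquad x\in Q_z,\ y\in Q_{z'}.
\end{equation}
Indeed, $t^2/2\ge2|t|-2$ gives $\phi_1(y-x)\le e^{4d-2|z'-z|_1}$, while $w_{z'}/w_z\le e^{|z'-z|_1}$.

The mesh at each date $1,\dots,L$ has $n_z$ points $Y_{z,i}\in Q_z$ with real marks $W_{z,i}$, subject to
\begin{equation}\label{accept}
\sum_{i=1}^{n_z}W_{z,i}^2\le338\,n_zw_z^2 .
\end{equation}
The mesh at date $l+1$ defines
\[
\widehat C_l(x)=\sum_{z:\,n_z\ge1}\frac1{n_z}\sum_{i=1}^{n_z}W_{z,i}\,p_l(Y_{z,i}|x)
\]
and
\[
\widehat U_l=\max\{g_l,\min\{\widehat C_l,w\}\}=g_l+(\widehat C_l-g_l)^+-(\widehat C_l-w)^+ .
\]
At date $L$ the points are independent and uniform in their cubes, their marks are the values of $g_L$, and $\widehat U_L=g_L$. The output of the algorithm is $\widehat U_0(x_0)$. Only for this output is the sum defining $\widehat C_l$ evaluated in full.

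Elsewhere we sample from the sum. For a cube $Q_z$, draw $z'$ with probability $\pi_{z'-z}$ and then $i$ uniformly from $\{1,\dots,n_{z'}\}$. Form the random function
\[
x\mapsto\frac{W_{z',i}\,p_l(Y_{z',i}|x)}{\pi_{z'-z}\,w_z},\qquad x\in Q_z,
\]
taken to be zero if $n_{z'}=0$. A \emph{batch} $\xi$ is the average of $\lceil1352A^2\rceil$ independent such functions. By \eqref{key}, \eqref{accept} and (AC), conditionally on the mesh and for distinct $x,x'\in Q_z$,
\begin{equation}\label{batch}
\E\xi(x)=\frac{\widehat C_l(x)}{w_z},\quad \Var\xi(x)\le1,\quad \Var\bigl(\xi(x)-\xi(x')\bigr)\le\omega(|x-x'|_\infty)^2 .
\end{equation}

\paragraph{The backward step.}
For $l=L-1,\dots,1$, fill each cube with $n_z\ge1$ as follows. Let $K$ be the least positive integer with $4^K\ge n_z$, and put $h_k=2^{-\lfloor(K-k)/d\rfloor}$.
\begin{enumerate}
\item For each $1\le k\le K$, divide $Q_z$ into subcubes of side $h_k$. For each centre $x'$ and each $j\le J_k$, store the average of $\xi(x')$ over $4^k2^{j+4}$ new batches. Call this table $\mathcal H$.
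\item Draw $n_z$ independent uniform points in $Q_z$. At each such point $y$, define inputs as follows. For $\mu_0$ and $\bar\mu_k$, average $\xi(y)$ over $1$ and $4^k$ new batches, respectively. For $\mu_{k,j}$, let $x'$ be the centre of the subcube of side $h_k$ containing $y$. Take its table entry for $(k,j)$, and add the average of $\xi(y)-\xi(x')$ over $\lceil4^k2^{j+4}\omega(h_k)^2\rceil$ new batches.
\item Let $\Pi'$ and $\Pi''$ be the outputs \eqref{Pi} after subtracting $g_l(y)/w_z$ and $1$, respectively, from every input. Give $y$ the mark $g_l(y)+w_z(\Pi'-\Pi'')$.
\item If \eqref{accept} fails, discard this trial and repeat steps 1--3 independently.
\end{enumerate}
For fixed $y$, with the table regarded as random, the inputs are independent. They satisfy \eqref{inputs} by \eqref{batch}.

\subsection{Cost estimation}

Evaluating a reward or a one-step density costs $c_f\ge1$. An arithmetic operation, an elementary function, a rounding, a memory access or a uniform random number costs one unit. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

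\begin{prop}\label{prop:pos}
Under \eqref{inputs} the following statements hold.
\begin{itemize}
\item[(i)] $\E(\Pi-m^+)^2\le36$.
\item[(ii)] Averaging $\Pi$ over $\nu$ and the $\bar\mu_k$ gives $mD_K$, and $\E(mD_K-m^+)^2\le4^{1-K}$.
\item[(iii)] $\sum_k\PP(s_k\ne s_{k-1})\le3$.
\item[(iv)] Let $N_k$ be the sum of $2^j$ over the checks that round $k$ makes if played. Then $\E N_k\le4+8r_kb_k$, where $b_k\ge0$ and $\sum_kb_k\le5$.
\end{itemize}
\end{prop}

\begin{prop}\label{prop:cost}
Under (AP), (AU) and (AC), the expected cost of the ASM algorithm is at most $c^dc_f\varkappa^2L^{d/2+1}N\,\Psi(N^{-1/2})$.
\end{prop}

\subsection{Error and complexity analysis}

The next two statements are in the original units.

\begin{prop}\label{prop:err}
Under (AP), (AU) and (AC),
\[
\bigl(\E|\widehat U_0(x_0)-U_0(x_0)|^2\bigr)^{1/2}\le c^d\varkappa LG/\sqrt N .
\]
\end{prop}

Take $N=\lceil(c^d\varkappa LG/\eps)^2\rceil$, and note that $\Psi(t/a)\le\Psi(t)+\log a$ for $a\ge1$. This gives the upper bound.

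\begin{thm}\label{thm:upper}
Assume (AP), (AU) and (AC), and let $0<\eps\le G$. The ASM algorithm attains root mean square error at most $\eps$ at expected cost at most
\[
c^d\,c_f\,\varkappa^4\,L^{d/2+3}\,\frac{G^2}{\eps^2}\,\Psi\Bigl(\frac{\eps}{\varkappa LG}\Bigr).
\]
\end{thm}

With $\omega\equiv1$ and $G$ from \eqref{G}, we obtain \eqref{new}. The power of $\varkappa$ is $4$, against $2$ in \cite{BKS}, and our cost bound holds in expectation. We have not optimized the constants.

\subsection{Lower bounds}

Consider all problems with $x_0=0$ and $0\le g_l\le1$ that satisfy (AP) and (AC) with $\alpha=1$ and given $d,L,\varkappa,\omega$. They satisfy (AU) with $G=1$. A \emph{call} evaluates $g_l(x)$, evaluates $p_l(y|x)$, or draws from $p_l(\cdot|x)$. Algorithms may be randomized and may choose their calls adaptively; all other computation is free. Let $\mathcal C(\eps)$ be the least worst-case expected number of calls needed for mean absolute error at most $\eps$ on this class.

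\begin{thm}\label{thm:lower}
For every $d$ there is $\varkappa_0(d)$ with the following property. If $\varkappa\ge\varkappa_0(d)$ and $L\ge2$, then for every modulus $\omega$,
\[
\mathcal C(\eps)\ge c(L)\,\eps^{-2}\Psi(\eps),\qquad0<\eps\le\eps_0(L),
\]
where $c(L),\eps_0(L)>0$. The bound already holds for homogeneous chains.
\end{thm}

\begin{cor}\label{cor:exact}
For fixed $d$, $L\ge2$ and $\varkappa\ge\varkappa_0(d)$, we have $\mathcal C(\eps)\asymp\eps^{-2}\Psi(\eps)$ as $\eps\to0$, with constants independent of $\omega$. In particular,
\[
\mathcal C(\eps)=O(\eps^{-2})\quad\Longleftrightarrow\quad\int_0^1\omega(r)^2\,\frac{dr}r<\infty .
\]
\end{cor}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|}
\hline
$\omega(r)$ & order of $\mathcal C(\eps)$\\
\hline
$1$ (no continuity, as in \cite{BKS}) & $\eps^{-2}\log(1/\eps)$\\
$\log^{-a}(e/r)$, $0<a<1/2$ & $\eps^{-2}\log^{1-2a}(1/\eps)$\\
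$\log^{-1/2}(e/r)$ & $\eps^{-2}\log\log(1/\eps)$\\
$\log^{-a}(e/r)$, $1/2<a\le1$ & $\eps^{-2}$\\
$r^\beta$, $0<\beta\le1$ & $\eps^{-2}$\\
\hline
\end{tabular}
\caption{Exact orders for fixed $d$, $L\ge2$ and $\varkappa\ge\varkappa_0(d)$.}
\end{table}

The next result concerns the horizon. Its proof uses time-inhomogeneous chains.

\begin{thm}\label{thm:horizon}
There is an absolute constant $\gamma>0$ with the following property. For every $d$ there are $\varkappa_1(d)$, $c_d>0$ and a sequence of pairs $(L,\eps)$, with $L\to\infty$ and $\eps\to0$, along which
\[
\mathcal C(\eps)\ge c_d\,L^{\gamma d}\,\eps^{-2-\gamma}
\]
for $\omega\equiv1$ and $\varkappa\ge\varkappa_1(d)$.
\end{thm}

On this class, any bound $C_dL^{a}\eps^{-2}\log(L/\eps)$ must therefore have $a\ge\gamma d$. We do not determine the best value of $a/d$.

\section{Continuous time optimal stopping for diffusions}\label{sec:cont}

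Let $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$, $X_0=x_0$, where $b$ and $\sigma$ are bounded and Lipschitz and $\sigma\sigma^\top$ is uniformly elliptic. Let $g\ge0$ be Lipschitz on $[0,T]\times\R^d$, and put $U^\star=\sup_{\tau\le T}\E g(\tau,X_\tau)$. Take for $Z$ the Euler scheme with $L$ steps, and let $g_l=g(lT/L,\cdot)$.

As in \cite{BKS}, assume that (AP) holds with $\alpha=\bar\alpha T/L$ and with $\bar\alpha,\varkappa$ independent of $L$. The standard moment bound for the Euler scheme makes $G$ in \eqref{G} independent of $L$. Moreover, $|U^\star-U_0(x_0)|=O(L^{-1/2})$ by \cite[Corollary~9]{BKS}.

\begin{cor}
Under these assumptions, with $d$ and the model fixed, the ASM algorithm attains accuracy $\eps$ at expected cost
\begin{itemize}
\item $O(\eps^{-2})$ for $U_0(x_0)$, when $L$ is fixed;
\item $O(\eps^{-(d+8)}\log(1/\eps))$ for $U^\star$.
\end{itemize}
\end{cor}

For the first statement, the Euler density and its weak gradient in $x$ are bounded by a multiple of a wider Gaussian density. So (AC) holds with $\omega(r)=r$ after enlarging $\alpha$ and $\varkappa$. For the second, apply Theorem~\ref{thm:upper} with $\omega\equiv1$ and $L\asymp\eps^{-2}$.

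\paragraph{Discussion}
The corresponding bound for $U^\star$ in \cite{BKS} is $O(\eps^{-(2d+14)}\log^{d+2}(1/\eps))$. Our lower bounds do not cover the continuous time problem, and we make no claim of optimality for it.

\section{Proofs}\label{sec:proofs}

Auxiliary notation is local to each subsection.

\subsection{Proof of Proposition~\ref{prop:pos}}

Put $u_k=4^km^2$, and call a sign wrong if it differs from $\sgn m$. Let $e_k$ be the probability that $s_k$ is wrong. Let $f_k$ be the probability that round $k$ reverses a correct sign presented to it. Note that $J_k\ge2$ and $2r_k\le2^{J_k}\le4r_k$.

If $s_{k-1}$ is correct, check $j$ can succeed only if $|\mu_{k,j}-m|>2^{-k}+|m|$. By Chebyshev's inequality this has probability at most $2^{-j-3}/(1+u_k)$. Hence
\begin{equation}\label{fk}
f_k\le(2r_k)^{-4}(1+u_k)^{-2},\qquad\sum_k(1+u_k)f_k\le1 .
\end{equation}
If $s_{k-1}$ is wrong and $u_k\ge4$, check $j$ can fail only if $|\mu_{k,j}-m|\ge|m|/2$. The probabilities of these events sum to at most $1/(2u_k)$. Thus
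\[
e_k\le\frac{e_{k-1}}{2u_k}+\frac1{u_k^2}\qquad(k\ge1,\ u_k\ge4).
\]
Since $e_0\le1/u_0$ and all $e_k\le1$, we get $e_k\le4/u_k$ for all $k$. Substituting this into the recursion gives $e_k\le16/u_k^2$ for $k\ge1$.

The identity in (ii) is a telescoping sum, and $\E(mD_K-m^+)^2=m^2e_K\le4^{1-K}$.

Put $t_k=\PP(s_k\ne s_{k-1})$. Changes to the correct sign outnumber changes to the wrong sign by at most one. So $\sum t_k\le1+2\sum f_k\le3$, which is (iii). Also $t_k\le e_{k-1}+f_k$, whence
\[
\sum_ku_kt_k\le4\Bigl(1+\sum_{k\ge1}\min\{u_k,16/u_k\}\Bigr)+1\le4\Bigl(1+\frac{32}3\Bigr)+1\le48 .
\]
The second term of \eqref{Pi} therefore has second moment at most $\frac13\sum_kt_k(u_k+1)\le17$. For the first term, $\E(D_0\bar\mu_0-m^+)^2\le1+m^2e_0\le2$. As $\sqrt2+\sqrt{17}<6$, (i) follows.

If $-s_{k-1}m\le2^{-k-1}$, each check succeeds with probability at most $1/4$. The conditional mean of $N_k$ is then at most $\sum_j2^j4^{1-j}=4$. Otherwise $s_{k-1}$ is wrong and $u_k>1/4$, and we use $N_k\le8r_k$. So (iv) holds with $b_k=e_{k-1}1_{\{u_k>1/4\}}$, because $e_{k-1}\le\min\{1,16/u_k\}$ gives $\sum b_k\le3+4/3$.

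\subsection{Proof of Proposition~\ref{prop:cost}}

We count the batches in one trial for $Q_z$. There are at most $2^{K-k}$ subcubes of side $h_k$, and $r_k\le K-k+2$. The table therefore takes at most
\[
C\sum_{k=1}^K2^{K-k}4^k(K-k+2)\le C4^K\le Cn_z
\]
batches.

Write $\omega_k=\omega(h_k)$. One output \eqref{Pi} uses on average at most $2+3\sum t_k\le11$ batches for $\mu_0$ and the $\bar\mu_k$. Round $k$ is played with probability at most $4^{1-k}$, independently of the inputs. So the rounds use on average at most
\[
\sum_k4^{1-k}\bigl(J_k+16\cdot4^k\omega_k^2\,\E N_k\bigr)\le C\Bigl(1+\sum_k\omega_k^2+\max_kr_k\omega_k^2\Bigr)
\]
batches. Here we used $r_k\le k+1$ and Proposition~\ref{prop:pos}(iv). Since $\omega_k$ is nondecreasing in $k$ and $r_k\le2(K-k+1)$, the maximum is at most $2\sum_k\omega_k^2$. Since $4^{K-1}\le N$,
\[
\sum_k\omega_k^2\le d\sum_{i=0}^{K-1}\omega(2^{-i})^2\le2d\,\Psi(N^{-1/2}).
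\]
A trial thus uses at most $Cd\,n_z\Psi(N^{-1/2})$ batches on average.

By Proposition~\ref{prop:pos}(i) and $0\le\widehat U_l\le w$, the trial mark $W$ of any fixed point of $Q_z$ satisfies
\begin{equation}\label{W2}
\E W^2\le169\,w_z^2 .
\end{equation}
By Markov's inequality a trial is accepted with probability at least $1/2$. By Wald's identity, repetition at most doubles the expected cost. Finally, a batch costs at most $c^d\varkappa^2c_f$, there are $L$ meshes, and
\[
\sum_zn_z\le N\sum_zw_z^{-1}\le N(1+2\sqrt L)^d .
\]

\subsection{Proof of Proposition~\ref{prop:err}}

We work in the normalized units. Fix $1\le l\le L$ and $x$, condition on the meshes after date $l$, and write $p(y)=p_{l-1}(y|x)$. For the mesh at date $l$ put
\[
\Delta_z=\frac1{n_z}\sum_{i=1}^{n_z}W_{z,i}\,p(Y_{z,i})-\int_{Q_z}\widehat U_l\,p\,dy,
\]
omitting the first term if $n_z=0$.

First consider a single trial, without the acceptance test. Given $\mathcal H$, the marked points are independent and identically distributed. By \eqref{W2},
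\[
\E\Var(\Delta_z|\mathcal H)\le\frac{169\,w_z^2}{n_z}\int_{Q_z}p^2dy .
\]
Let $\beta(y)=\E[W\mid\mathcal H,Y=y]-\widehat U_l(y)$. The variables $\nu$ and $\bar\mu_k$ are independent of $\mathcal H$ and the other inputs. Proposition~\ref{prop:pos}(ii) and Jensen's inequality therefore give $\E\beta(y)^2\le16w_z^2/n_z$. By Cauchy--Schwarz,
\[
\E\bigl(\E[\Delta_z|\mathcal H]\bigr)^2=\E\Bigl(\int_{Q_z}\beta p\,dy\Bigr)^2\le\frac{16w_z^2}{n_z}\int_{Q_z}p^2dy .
\]
Conditioning on acceptance at most doubles $\E\Delta_z^2$. Also $n_z\ge N/(2w_z)$ when $n_z\ge1$. So the accepted mesh satisfies
\begin{equation}\label{cube}
\E\Delta_z^2\le\frac{740\,w_z^3}{N}\int_{Q_z}p^2dy .
\end{equation}
This also holds at date $L$, where the marks are exact. It holds when $n_z=0$ as well, since then $w_z>N$.

Let $x\in Q_{z_0}$. Cauchy--Schwarz, \eqref{cube} and the bound $p\le A\pi_{z-z_0}$ on $Q_z$ from \eqref{key} yield
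\[
\E\bigl(\widehat C_{l-1}(x)-P_{l-1}\widehat U_l(x)\bigr)^2\le\sum_z\frac{\E\Delta_z^2}{\pi_{z-z_0}}\le\frac{740A}{N}\,P_{l-1}(w^3)(x).
\]
By (AP),
\[
\E w(Z_l)^3\le e^{3d}\,\E e^{3|Z_l|_1/\sqrt L}\le\varkappa(2e^{15/2})^d .
\]
Put $\|f\|_l^2=\E f(Z_l)^2$, where $Z$ is independent of the algorithm and the expectation covers both. Since $C_l\le w$, we have $|\widehat U_l-U_l|\le|\widehat C_l-C_l|$. By Jensen's inequality, $\|P_{l-1}f\|_{l-1}\le\|f\|_l$. Therefore
\[
\|\widehat U_{l-1}-U_{l-1}\|_{l-1}\le\|\widehat U_l-U_l\|_l+c^d\varkappa/\sqrt N .
\]
Sum over $l$ and multiply by $Ge^d$ to return to the original units.

\subsection{A likelihood inequality}

Both lower bounds use the following estimate. Its right side does not grow with the number $m$ of scales.

\begin{lem}\label{lem}
Let $\theta_i=2^{1-i}\theta_1>0$ for $i=1,\dots,m$. Let $(r_v(n))_{n\ge0}$ be finitely many martingales that start at zero and satisfy $|r_v|\le1/(2\theta_1)$. Suppose that at most one of them changes at each step. For a bounded stopping time $T$ put
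\begin{gather*}
S_n=\sum_vr_v(n),\qquad V_n=\sum_vr_v(n)^2,\qquad R=\max_{n\le T}(S_n^2+V_n),\\
\Lambda_i=\frac12\prod_v\bigl(1+\theta_ir_v(T)\bigr)+\frac12\prod_v\bigl(1-\theta_ir_v(T)\bigr).
\end{gather*}
Then
\[
\E\,\frac{\bigl(\sum_i\theta_i^{-1}(\Lambda_i-1)\bigr)^2}{\sum_i(1+\Lambda_i)}\le15\,\E\min\{R,\theta_1^2R^2\}.
\]
\end{lem}

\noindent\emph{Proof.}
Fix $\theta=\theta_i$, and define $\Lambda(n)$ like $\Lambda_i$ with $n$ in place of $T$. It is a martingale, because in each product at most one factor moves at a time. From $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$ we get
\[
1-\theta^2V_n\le\Lambda(n)\le\cosh(\theta S_n).
\]
Hence $|\Lambda_i-1|\le\theta^2R$ on $\{\theta^2R\le1\}$.

On the complementary event, let $\rho\le T$ be the first time at which $\theta^2(S_n^2+V_n)>1$. A step changes $\theta S$ by at most $1$, so $\Lambda(\rho)\le\cosh2<4$. Optional stopping gives $\E[1+\Lambda_i;\theta^2R>1]\le5\PP(\theta^2R>1)$. Together these bounds give
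\[
\E\frac{(\Lambda_i-1)^2}{1+\Lambda_i}\le5\,\E\min\{1,\theta_i^4R^2\}.
\]
By Cauchy--Schwarz, the left side in the lemma is at most $5\E\sum_i\min\{\theta_i^{-2},\theta_i^2R^2\}$. Summing geometric series bounds this sum both by $8R/3$ and by $4\theta_1^2R^2/3$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Take the random walk with kernel $\phi_{1/2}$ and let only $g_1$ be nonzero. The problem is then to integrate an arbitrary measurable function with values in $[0,1]$. This classically requires $c\eps^{-2}$ calls \cite{Novak}.

Put $c_0=e^{-3}/160$, and let $c_L>0$ be the constant in \eqref{value} below, which depends only on $L$. Let $\delta=2^{-q}$ be the least power of two with $c_0c_L\delta\ge100\eps$, and put
\[
\Omega=\sum_{i=0}^q\omega(2^{-i})^2 .
\]
Then $\Psi(\eps)\le2\Omega+\log(\delta/\eps)$. It therefore suffices to prove $\mathcal C(\eps)\ge c\,\Omega\delta^{-2}$ when $\Omega$ exceeds a large absolute constant.

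\paragraph{Step 1: scales.}
Consider the powers $m$ of $8$ with $\log_2\Omega\le m\le q/4$. They exist because $\Omega\le q+1$. Put $\eta(m)=\omega(2^{-11m})$. The ranges $11m\le i<88m$ cover all $i$ with $88\log_2\Omega\le i\le q$. Hence
\[
77\sum_mm\,\eta(m)^2\ge\Omega-88\log_2\Omega-1 .
\]
Discard those $m$ with $\eta(m)<1/m$. This lowers the sum by at most $1$. Among the remaining $m$ whose $\eta(m)$ lie in the same interval $(2^{-k-1},2^{-k}]$, keep only the largest. This loses a factor of at most $5$.

Let $m_1<\dots<m_J$ be the values kept, and put
\[
\ell_j=2^{-11m_j},\qquad\eta_j=\omega(\ell_j),\qquad H=\sum_jm_j\eta_j^2,\qquad\lambda_j=\frac{m_j\eta_j^2}{4H}.
\]
Since also $m_j\eta_j^2\le2\sum_{m_j/2<i\le m_j}\omega(2^{-i})^2$, we have
\begin{equation}\label{H}
\Omega/1000\le H\le2\Omega\le2^{m_1+1}.
\end{equation}
Moreover $\sum_j\eta_j\le2$, and
\begin{equation}\label{mod}
\sum_j\eta_j\min\{1,r/\ell_j\}\le6\,\omega(r),\qquad0<r\le1 .
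\end{equation}
Indeed, the terms with $\ell_j\le r$ are at most $\omega(r)$ and lie in distinct dyadic intervals, so they sum to at most $4\omega(r)$. The ratio $\eta_j/\ell_j$ at least doubles with $j$, because $1/m_j\le\eta_j\le1$. The other terms thus sum to at most twice the last of them. That term is at most $\omega(r)$, since $\omega(r)/r$ is nonincreasing.

\paragraph{Step 2: a random problem.}
Divide $[1,2)$ into \emph{cells} of level $j$ and length $\ell_j$, for $j=1,\dots,J$. These partitions are nested. Put
\[
a_j=2^{5m_j}\delta,\qquad\chi_j(s)=2^{m_j}\delta\tanh\bigl(2^{-m_j}s/\delta\bigr).
\]
A cell $u$ of level $j$ receives a real parameter $s$ and makes two independent draws.
\begin{itemize}
\item It draws a type $\tau_u$. For $m_j<i\le2m_j$, each of the values $\pm2^i\delta$ has probability
\[
\frac{\lambda_j}{2m_j}\Bigl(1+\frac{\chi_j(s)}{2^i\delta}\Bigr).
\]
Otherwise $\tau_u=0$. The bracket lies in $[1/2,3/2]$, so $\PP(\tau_u\ne0)\le3\lambda_j/2$.
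\item It draws $\zeta_u$ with density $e^{-|\zeta|}/2$, and passes the parameter $s+a_j\zeta_u$ to its children.
\end{itemize}
Given the parameters they receive, the cells of one level draw independently. All cells of level $1$ receive the same parameter $s\in[0,\delta]$.

Each cell $u$ of level $j$ carries a coin. Given the types, the tosses $t_{u,n}\in\{\pm1\}$, $n\ge1$, are independent with mean $\tau_u/\eta_j$. This is possible because
\begin{equation}\label{bias}
|\tau_u|/\eta_j\le8^{m_j}\delta\le1/2 .
\end{equation}
Let $u_j(x)$ be the cell of level $j$ containing $x$. Let $\varphi_j$ be the function that equals, on each such cell, the symmetric tent of height one vanishing at the endpoints. Put
\[
f_n(x)=\sum_j\eta_j\varphi_j(x)\,t_{u_j(x),n}\quad(1\le x<2),\qquad f_n=0\ \text{ elsewhere}.
\]
Then $|f_n|\le2$. By \eqref{mod}, $|f_n(x)-f_n(x')|\le12\,\omega(|x-x'|)$ for $0<|x-x'|\le1$.

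First let $d=1$. For a large integer $b$ and $\beta=\phi_{1/2}(3)/(2L)$, define the homogeneous kernel
\[
p(y|x)=\phi_{1/2}(y-x)+\beta\,1_{\{0<|y|<1\}}\,\sgn(y)\,f_{\lceil b|y|\rceil}(x).
\]
It integrates to one, and $|p-\phi_{1/2}|\le\phi_{1/2}/L$. For $l\le L$ its $l$-step density is thus at most $e\phi_{l/2}$. For $d>1$, append independent coordinates with kernel $\phi_{1/2}$.

Assumption (AP) follows from $\phi_{l/2}\le2^{d/2}\phi_l$. When $|x-x'|_\infty\le1$, both $\phi_{1/2}(y-x')$ and its gradient are bounded by $C_d\phi_1(y-x)$. Together with $r\le\omega(r)$ and the continuity bound for $f_n$, this gives (AC). So both assumptions hold for $\varkappa\ge\varkappa_0(d)$.

The rewards depend only on the first coordinate. Take $g_2=1_{(0,1)}$ and $g_1(x)=\int_0^1\phi_{1/2}(y-x)\,dy$, and let all other rewards vanish. Then $U_1=g_1+\beta(b^{-1}\sum_{n\le b}f_n)^+$, so
\begin{equation}\label{value}
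U_0(0)=\E g_1(Z_1)+c_LF_b,\qquad F_b=\int\Bigl(\frac1b\sum_{n\le b}f_n\Bigr)^+d\mu .
\end{equation}
Here $c_L=\beta\int_1^2\phi_{1/2}$, and $\mu$ is $N(0,1/2)$ conditioned on $[1,2)$. The density of $\mu$ lies between $e^{-3}$ and $e^3$. The term $\E g_1(Z_1)$ is a known constant. Finally, $\E|F_b-F|\le2b^{-1/2}$, where
\[
F=\int\Bigl(\sum_j\varphi_j(x)\tau_{u_j(x)}\Bigr)^+\mu(dx).
\]

\paragraph{Step 3: the value determines the parameter.}
Fix $x$ and condition on all the $\zeta_u$. Let $s_j$ be the parameter received by $u_j(x)$. The mean of the integrand of $F$ is affine in each $\chi_j(s_j)$. Let $X$ be the sum of the terms from levels other than $j$. For $a\ge0$,
\[
\tfrac12(X+a)^++\tfrac12(X-a)^+-X^+=\tfrac12(a-|X|)^+ .
\]
Hence the partial derivative with respect to $\chi_j(s_j)$ is
\begin{equation}\label{slope}
\frac{\lambda_j}{2m_j}\sum_{m_j<i\le2m_j}\E\Bigl(\varphi_j(x)-\frac{|X|}{2^i\delta}\Bigr)^+ .
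\end{equation}
This lies in $[0,\lambda_j/2]$ whatever the law of $X$. It is at least $\lambda_j\varphi_j(x)/4$, since $\PP(X=0)\ge5/8$.

Next, $\E|s_j|\le\delta+\sum_{k<j}a_k\le2^{m_j-1}\delta$, and $\chi_j'\ge2/5$ on $[-2^{m_j}\delta,2^{m_j}\delta]$. So $\E\chi_j'(s_j)\ge1/5$. Using $\sum\lambda_j=1/4$ and $\int\varphi_j\,d\mu\ge e^{-3}/2$, we obtain
\begin{equation}\label{gap}
\E_\delta F-\E_0F\ge c_0\delta ,
\end{equation}
where the subscript is the initial parameter.

To bound the variance, reveal the pairs $(\tau_u,\zeta_u)$ level by level. After level $j$, the conditional mean of $F$ is a sum over the cells $u$ of that level. The terms are independent given the earlier levels. By the upper bound on \eqref{slope}, replacing $(\tau_u,\zeta_u)$ by $(0,0)$ changes the term of $u$ by at most
\[
\mu(u)(|\tau_u|+a_j|\zeta_u|)\le\mu(u)a_j(1+|\zeta_u|).
\]
Therefore
\begin{equation}\label{var}
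\Var_sF\le5e^3\sum_j\ell_ja_j^2=5e^3\delta^2\sum_j2^{-m_j}\le10e^3\delta^2/\Omega .
\end{equation}

\paragraph{Step 4: information.}
A \emph{query} names a cell of level $J$ and returns the next toss of every coin whose cell contains it. Fix a cell $u$ of level $j$ with received parameter $s\in\R$. Consider only queries inside $u$, and only the coins of $u$ and its descendants. A \emph{procedure} is a finite deterministic decision tree of such queries; let $T$ be the number of queries it makes.

The probability $P_s$ of the observed tosses is positive and differentiable in $s$. The score $\sigma(n)=\partial_s\log P_s$ after $n$ queries is a martingale starting at zero. Let $I_j$ be the least constant such that
\[
\E_s\sigma(T)^2\le I_j\,\E_sT
\]
for all $s\in\R$ and all procedures. Put $I_{J+1}=0$.

The same inequality holds when a procedure spreads its queries over several independent cells of level $j$ with a common parameter. Indeed, their scores are orthogonal martingales, because only one moves at a time. Conditioning on everything outside one cell leaves a procedure for that cell. We call this property \emph{additivity}.

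The coin of $u$ is independent of the descendants of $u$. So $P_s$ factorizes, and $\sigma=\sigma'+\sigma''$, where $\sigma'$ belongs to the coin and $\sigma''$ to the descendants. Their increments are conditionally independent and centred. Thus $\E_s\sigma(T)^2=\E_s\sigma'(T)^2+\E_s\sigma''(T)^2$. We split both terms at the integer time $n_j=2^{-7m_j}\delta^{-2}$.

\emph{The coin.} Condition on the tosses of the descendants, and let $Q$ be the law of a fair coin. Use the notation of Lemma~\ref{lem} under $Q$. Here $r_v(n)$ is toss $v$ if $v\le n$ and zero otherwise, and $\theta_1>\dots>\theta_{m_j}$ are the possible positive values of $\tau_u/\eta_j$. The likelihood $\mathcal L$ relative to $Q$ satisfies
\[
\mathcal L\ge\frac12+\frac{\lambda_j}{2m_j}\sum_i\Lambda_i\ge\frac{\lambda_j}{2m_j}\sum_i(1+\Lambda_i),\qquad
\partial_s\mathcal L=\chi_j'(s)\frac{\lambda_j}{m_j\eta_j}\sum_i\frac{\Lambda_i-1}{\theta_i}.
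\]
The lemma and the definition of $\lambda_j$ give
\[
\E_s\sigma'(T)^2=\E_Q\frac{(\partial_s\mathcal L)^2}{\mathcal L}\le\frac{15}{2H}\,\E_Q\min\{R,\theta_1^2R^2\}.
\]
Now $R\le R'+R''$, where
\[
R'=2\max_{n\le T\wedge n_j}S_n^2+T\wedge n_j,\qquad R''=2\max_{n\le T}(S_n-S_{n\wedge n_j})^2+(T-n_j)^+ .
\]
Hence $\min\{R,\theta_1^2R^2\}\le4\theta_1^2R'^2+2R''$. The Burkholder--Davis--Gundy inequality gives $\E_QR'^2\le Cn_j\E_QT$. Doob's inequality gives $\E_QR''\le9\E_Q(T-n_j)^+$. By \eqref{bias}, $\theta_1^2n_j\le2^{-m_j}$. Since $\mathcal L\ge1/2$, we conclude that
\begin{equation}\label{coin}
\E_s\sigma'(T)^2\le\frac CH\bigl(\E_s(T-n_j)^++2^{-m_j}\E_sT\bigr).
\end{equation}

\emph{The descendants.} Their likelihood is a convolution in $s$ with the density of $a_j\zeta_u$. Differentiating that density shows that $|\sigma''|\le1/a_j$. Consequently
\[
\sigma''(T)^2\le\sigma''(T\wedge n_j)^2+a_j^{-2}1_{\{T>n_j\}} .
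\]
Differentiating the other factor shows that $\sigma''$ is the conditional mean, given the observations, of the total score of the children at their parameter $s+a_j\zeta_u$. Apply Jensen's inequality, and then additivity conditionally on $\zeta_u$ and the coin of $u$. This gives
\begin{equation}\label{desc}
\E_s\sigma''(T)^2\le I_{j+1}\,\E_s(T\wedge n_j)+\frac{\E_sT}{a_j^2n_j}.
\end{equation}

By \eqref{H}, $a_j^2n_j=2^{3m_j}\ge2^{m_j}H$. The main terms in \eqref{coin} and \eqref{desc} charge disjoint sets of queries, because $T=(T-n_j)^++T\wedge n_j$. Therefore
\[
I_j\le\max\{C/H,\,I_{j+1}\}+C2^{-m_j}/H .
\]
Iterating gives $I_1\le C/H$.

\paragraph{Step 5: conclusion.}
Suppose an algorithm has error at most $\eps$ and makes at most $n$ calls on average. By \eqref{value} and \eqref{var}, for large $\Omega$ and $b$ it estimates $\E_sF$ with mean absolute error at most $3c_0\delta/100$. By \eqref{gap}, it distinguishes $s=0$ from $s=\delta$ with error probabilities at most $6/100$.

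The rewards are known. A density evaluation involves one toss from each of $J$ nested cells. Given the types, the tosses not yet seen are independent fresh tosses. So one query simulates the evaluation, with any unused tosses discarded. Since $p\le2\phi_{1/2}$, rejection sampling simulates a draw from $p$ with two evaluations on average.

Abort after $M=\lceil100n\rceil$ queries. The error probabilities remain below $1/10$, so the two laws of the random seed and the observations have total variation distance at least $1/2$. For each fixed seed, additivity bounds that distance by
\[
\frac12\int_0^\delta\E_s|\sigma|\,ds\le\frac\delta2\sqrt{I_1M}.
\]
Hence $M\ge cH\delta^{-2}$, and \eqref{H} finishes the proof.

\subsection{Proof of Theorem~\ref{thm:horizon}}

Put $K=2^{16}$, $b=2^{4K+22}$ and $a_j=2^{-1-j(K+2)}$, and fix an integer $D\ge1$. Constants $C_d$ depend only on $d$.

\paragraph{Step 1: a random tree.}
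Let $\nu_0$ be uniform on $\{\pm1\}$, and let $h_0(t)=t$. For $j\ge1$ put $\theta_i=2^{-i}a_{j-1}$, $1\le i\le K$. Let $e_i$ be uniform on $\{\pm\theta_i\}$, and let $e_0$ be the point mass at zero. Define $\nu_j$ and $h_j$ by
\[
\nu_j=\frac1{2K}\sum_{i=1}^K(e_i+e_0),\qquad h_j\nu_j=\frac1K\sum_{i=1}^K\frac{e_i-e_0}{\theta_i}.
\]
Then $\int h_j\,d\nu_j=0$ and $|h_j|\le1/(2a_j)$.

A node of height $j\ge0$ with parameter $\theta\in[-a_j,a_j]$ has $b$ children of height $j-1$. Their parameters are independent with law $(1+\theta h_j)\nu_j$. Nodes of height $-1$ are leaves, and only their parameters can be read.

Let a decision tree read $T$ distinct leaves below a node of height $j$. For a child $v$ with parameter $t_v$, let $r_v(n)$ be the conditional mean of $h_j(t_v)$ after $n$ readings, computed under $\theta=0$. These are martingales, and only one moves at a time. The likelihood ratio of $\theta$ to $0$ is $\prod_v(1+\theta r_v(T))$. We claim that
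\begin{equation}\label{tree}
\E_0\sum_vr_v(T)^2\le(480/K)^j\,\E_0T .
\end{equation}
For $j=0$ the sum equals $T$.

For the induction step, condition on all leaves outside a child $v$. Let $T_v$ count the readings below $v$, and let $Q$ be the law of its leaves when $t_v=0$. Use the notation of Lemma~\ref{lem} for the martingales of the children of $v$ under $Q$. The observations below $v$ have likelihood $\mathcal L=\frac1{2K}\sum_i(1+\Lambda_i)\ge1/2$ relative to $Q$. Also $r_v(T)\mathcal L=\frac1K\sum_i(\Lambda_i-1)/\theta_i$. The lemma, Doob's inequality and the induction hypothesis give
\[
\E_0r_v(T)^2\le\frac{30}K\,\E_QR\le\frac{240}K\Bigl(\frac{480}K\Bigr)^{j-1}\E_QT_v\le\Bigl(\frac{480}K\Bigr)^j\E_0T_v .
\]
Summing over $v$ proves \eqref{tree}.

For a root of height $D$, the relative entropy of the observations under $0$ with respect to $a_D$ is at most $a_D^2\E_0\sum_vr_v(T)^2$. By Pinsker's inequality, any randomized test between these parameters with errors at most $1/4$ satisfies
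\begin{equation}\label{test}
\E_0T\ge\tfrac12a_D^{-2}(K/480)^D .
\end{equation}

\paragraph{Step 2: the chain.}
For $j\ge-1$ write $j+1=md+i$ with $0\le i<d$, and put $s_j=b^m$. Let $\mathcal P_j$ be the lattice tiling of $\R^d$ by translates of $[0,b^{m+1})^i\times[0,b^m)^{d-i}$. Each box of $\mathcal P_j$ consists of $b$ boxes of $\mathcal P_{j-1}$. Identify the tree with the boxes inside the box of $\mathcal P_D$ that contains $0$.

The chain runs through phases $j=D,\dots,0$. Phase $j$ has $n_j=A_db^2s_j^2$ steps. During it, the chain is Brownian motion with covariance $tI/2$, reflected in its current box of $\mathcal P_j$ and observed at integer times. Let $q_j$ be the kernel of the whole phase. By the cosine expansion, we can choose the integer $A_d$ so that $q_j$ lies between $1/2$ and $3/2$ times the uniform density on the box. We have $n_j\le b^2n_{j-1}$ and $\sum_{i\le j}n_i\le2dn_j$. In particular,
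\begin{equation}\label{Lsize}
L=\sum_{j=0}^Dn_j\le C_d\,b^{2D/d}.
\end{equation}

We check (AP). Within a phase, the $t$-step kernel is $\sum_{y'}\phi_{t/2}(y'-x)$, summed over the mirror images $y'$ of $y$. Every image satisfies $|y'-x|\ge|y-x|$, and $t\le C_ds_j^2$. So the kernel is at most $C_d\phi_t(y-x)$. Convolution handles time intervals that meet two phases.

Suppose an interval of length $t$ starts in phase $j$ and meets at least three phases. Then $n_{j-1}\le t\le C_dn_{j-1}$, and the chain stays in a box of diameter at most $C_d\sqrt t$. After phase $j-1$ its density is at most $\frac32s_{j-1}^{-d}\le C_dt^{-d/2}$. The later kernels are symmetric and so preserve this bound. The density is again at most $C_d\phi_t(y-x)$.

\paragraph{Step 3: the rewards.}
On a leaf with parameter $t$ put $g_L=(1+t)/2$. Let $V_j(x)$ be the continuation value at the start of phase $j$. Let $\E_\theta$ denote expectation when the box of $\mathcal P_j$ containing $x$ has parameter $\theta$. Recursively for $j=0,\dots,D-1$, let the reward at the start of phase $j$ be the deterministic function $c_j(x)=\E_0V_j(x)\in[0,1]$. All other rewards vanish, as do the rewards outside the root box. Then $U_0(0)=V_D(0)$. Only $g_L$ is unknown, so a call reads at most one leaf.

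We claim that there are functions $\lambda_j$ and numbers $\ell_j\ge8^{-j}/2$ such that, for $|\theta|\le a_j$,
\begin{equation}\label{ind}
\begin{gathered}
\E_\theta V_j(x)=\E_0V_j(x)+\theta\lambda_j(x),\qquad\ell_j\le\lambda_j(x)\le3\ell_j,\\
(\Var_\theta V_j(x))^{1/2}\le\sigma_j:=2^{-K-3}a_j\ell_j .
\end{gathered}
\end{equation}
For $j=0$ take $\lambda_0=\ell_0=1/2$. The standard deviation is at most $b^{-1/2}\le\sigma_0$.

For $j\ge1$,
\[
V_j(x)=\int q_j(y|x)\bigl[c_{j-1}(y)+(V_{j-1}(y)-c_{j-1}(y))^+\bigr]dy .
\]
The function $\psi_y(t)=\E_t(V_{j-1}(y)-c_{j-1}(y))^+$ is within $\sigma_{j-1}$ of $\lambda_{j-1}(y)t^+$. Since $\int t^+h_j\,d\nu_j=1/2$,
\[
\rho(y):=\int\psi_yh_j\,d\nu_j\ge\frac{\ell_{j-1}}2-\frac{2\sigma_{j-1}}{2^{-K}a_{j-1}}=\frac{\ell_{j-1}}4 .
\]
The mean of $V_j(x)$ is affine in $\theta$, with slope $\lambda_j(x)=\int q_j(y|x)\rho(y)\,dy$. Let $\ell_j$ be half the average of $\rho$ over the box. By translation invariance it is the same for all boxes of height $j$. Then $\ell_j\le\lambda_j\le3\ell_j$ and $\ell_j\ge\ell_{j-1}/8$.

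The $b$ children contribute independently to $V_j(x)$. Each contribution has standard deviation at most
\[
\frac3{2b}\bigl(3\ell_{j-1}a_{j-1}+\sigma_{j-1}\bigr)\le\frac{6\ell_{j-1}a_{j-1}}b .
\]
So $V_j(x)$ has standard deviation at most $6\ell_{j-1}a_{j-1}b^{-1/2}\le\sigma_j$. This proves \eqref{ind}.

\paragraph{Step 4: conclusion.}
Put $\eps=8^{-D}a_D/100=2^{-(K+5)D}/200$. The means of $U_0(0)$ under the root parameters $0$ and $a_D$ differ by at least $\ell_Da_D$, while $\eps+\sigma_D\le\ell_Da_D/25$. An algorithm with error at most $\eps$ therefore yields a test with errors below $1/4$. By \eqref{test},
\[
\mathcal C(\eps)\ge c\,\eps^{-2}\Bigl(\frac K{480\cdot64}\Bigr)^D\ge c\,2^D\eps^{-2}.
\]
By \eqref{Lsize}, $2^{D/2}\ge c_dL^{d/(16K+88)}$. Also $2^{D/2}\ge c\,\eps^{-1/(2K+10)}$. Letting $D\to\infty$ proves the theorem with $\gamma=2^{-21}$.

\end{document}
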